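# Near-Linear-Time Computation of Polynomially Many Exact HDBSCAN\* Cluster Trees for Samples from Smooth Densities in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDBSCAN\* builds one clustering hierarchy for each value of its parameter *mpts*. The graphs used to serve all values up to $K$ at once have $\Omega(nK)$ edges for $n$ points. We show that this dependence on $K$ can be removed for random data in fixed dimension $d$. For $n$ independent points from a fixed Gaussian mixture and $K\le n^{4/(d+4)}$, we compute the exact cluster trees of all $K$ hierarchies in $n\,\mathrm{polylog}\,n$ total time, with high probability. These trees record where clusters appear and merge, but not cluster sizes or all core distances. In the same time we build one graph with $n\,\mathrm{polylog}\,n$ edges that contains a mutual reachability minimum spanning tree for every *mpts* $\le K$. Both results also hold for positive $\alpha$-Hölder densities on the flat torus, with $\alpha\le2$ and $K\le n^{2\alpha/(2\alpha+d)}$. For bounded $\alpha$-Hölder densities on $\mathbb R^d$ and the same $K$, they hold for the part of each hierarchy above a density level of order $1/\log^2n$.

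## I. Introduction

HDBSCAN\* [1] organizes a dataset into nested density-based clusters. The clusters depend on a smoothing parameter *mpts*, which we denote by $k$. A suitable value is rarely known in advance, so one would like to inspect the results for all $k\le K$.

Araujo Neto, Sander, Campello and Nascimento [2] proved that one relative neighborhood graph (RNG) contains a minimum spanning tree (MST) for each of these values. In their experiments, over a hundred hierarchies cost about as much as two ordinary runs. This raises the question of whether the cost of exact exploration has to grow with $K$ at all.

For their method it does, because the RNG contains the $K$-nearest-neighbor graph and so has at least $n(K-1)/2$ edges. Large values of $K$ matter. For a density with $\alpha\le2$ derivatives, the bias and variance of the underlying density estimate balance at $k\approx n^{2\alpha/(2\alpha+d)}$ [3]. For a Gaussian mixture in the plane this is $n^{2/3}$. The RNG then has $\Omega(n^{5/3})$ edges, and scanning it once for each $k$ takes $\Omega(n^{7/3})$ time.

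Our main contribution is an algorithm that covers this whole range in $n\,\mathrm{polylog}\,n$ time on independent samples in fixed dimension. Specifically, we show the following.

1. The points with nearly the most neighbors in a region lie in polylogarithmically many cells at every resolution (Theorem 1). A similar statement holds for the nearly best edges between two regions (Theorem 2).
2. The exact cluster trees for all $k\le K$ can be computed together in $n\,\mathrm{polylog}\,n$ time (Theorem 4).
3. One graph with $n\,\mathrm{polylog}\,n$ edges, built in the same time, preserves all these clusterings (Theorem 4).

For Gaussian mixtures, and for positive Hölder densities on the torus, the trees are complete and the graph contains an MST for every $k\le K$ (Corollary 1). For the uniform density on the torus, $K$ may be of order $n/\log^3n$. For general bounded Hölder densities, the guarantees cover density levels of order at least $1/\log^2n$.

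The bounds are optimal up to logarithmic factors. They hold with high probability over the sample, and the exponent of the logarithm is large and depends on $d$. The algorithm does not list the $nK$ core distances. Once the core distances for a chosen $k$ have been computed, its full point-level hierarchy follows from our graph in near-linear time.

Section II reviews earlier work, and Section III fixes definitions and data models. Section IV contains the algorithm and the proofs. Section V concludes.

## II. Related Work

The closest works are [2] and its successor CORE-SG [4], which uses the $K$-nearest-neighbor graph together with one MST. Both apply to arbitrary data, and both need $\Omega(nK)$ time and edges. Fast algorithms for a single hierarchy appear in [5], [6]. Treating small grid cells as cliques and looking for one edge between two cells, as we do, is standard for DBSCAN [5].

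The clusterings for all $k$ and all radii are the connected components of the degree-Rips bifiltration [7]. The zero-dimensional homology of an explicitly given bifiltered graph can be computed in time near-linear in its size [8], but here the explicit input includes $nK$ core distances. Recent work [9] compresses this bifiltration exactly by removing dominated vertices and edges. For bounded doubling dimension it also proves linear size and fast construction, but for a $(1+\epsilon)$-approximation. Our output is exact, and we assume random data instead.

Our search follows the optimistic optimization principle. Grill, Valko and Munos [10] maximize a one-dimensional Brownian motion with polylogarithmically many evaluations by bounding its number of near-maximizers. Near-maximizers of Gaussian processes are studied in [11], and isolation of optimal solutions by random weights in [12]. Proving anti-concentration through a perturbation that barely changes the law of the input is also a known method [13]. We need such bounds for neighbor counts of a finite sample, with exponential tails, and for the max–min problem that determines when two clusters merge.

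## III. Background

### A. HDBSCAN\* and Cluster Trees

Let $X$ be a set of $n$ points, let $B(x,\varepsilon)$ be a closed Euclidean ball, and put $N(x,\varepsilon)=|X\cap B(x,\varepsilon)|$. A point $p\in X$ is *core* for $(k,\varepsilon)$ if $N(p,\varepsilon)\ge k$. The least such $\varepsilon$ is its *core distance* $c_k(p)$.

The graph $G(k,\varepsilon)$ joins core points at distance at most $\varepsilon$. Its components are the *clusters*. Its edges are exactly the edges of weight at most $\varepsilon$ in the *mutual reachability graph* $G_k$, the complete graph with weights
$$\max\{c_k(p),c_k(q),|p-q|\}.$$

For fixed $k$, clusters appear, grow and merge as $\varepsilon$ increases. The *cluster tree* has a leaf for each appearance of a new cluster and an inner node for each merge. Each is labeled with its exact radius and a core point of the cluster. This is the tree of true splits of HDBSCAN\*, before pruning by cluster size.

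### B. Random Datasets

Fix $d\ge1$, and let $X$ consist of $n$ independent points with a fixed density $f$ on $\mathbb R^d$ or on the torus $\mathbb R^d/\mathbb Z^d$. For $0<\alpha\le2$, we call $f$ *$\alpha$-Hölder* if there are a constant $L$ and vectors $g_x$ such that $f\le L$, $|g_x|\le L$, and
$$|f(y)-f(x)-g_x\cdot(y-x)|\le L|y-x|^\alpha\qquad\text{whenever }|y-x|\le1/4.$$

Put $\ell=\lceil\ln n\rceil$ and $\varepsilon_k=(k\ell^2/n)^{1/d}$. We consider three models.

- **(S)** $f$ is $\alpha$-Hölder and $K\le n^{2\alpha/(2\alpha+d)}$.
- **(U)** $f$ is uniform on the torus and $K\le n/\ell^3$.
- **(M)** $f$ is a finite mixture of nonsingular Gaussians on $\mathbb R^d$ and $K\le n^{4/(d+4)}$.

In (S) and (U), a pair $(k,\varepsilon)$ is *in range* if $k\le K$ and $\varepsilon\le\varepsilon_k$. In (M), every pair with $k\le K$ is in range.

*Notation.* Constants $c,C>0$ depend on $d$ and $f$, and $n$ is sufficiently large. The notation $\tilde O$ hides a power of $\ell$ whose exponent depends only on $d$. "With high probability" (w.h.p.) means with probability at least $1-e^{-c\ell^2}$, so polynomially many such events can be combined. We use the real RAM with the floor function.

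In (M), summing over the components gives
$$|\nabla f(y)|\le C(1+|y|)f(y),\qquad \|\nabla^2f(y)\|\le C(1+|y|)^2f(y),\tag{1}$$
$$-y\cdot\nabla f(y)\ge c|y|^2f(y)\quad\text{for }|y|\ge C.\tag{2}$$
Moreover, $X\subset B(0,\ell)$ w.h.p.

## IV. Approach

Consider a ball that contains about $m$ sample points. An exact neighbor count will cost $\tilde O(m^{1-1/d})$ time. We divide the relevant radii into about $m^{1/d}$ windows. If polylogarithmically many counts suffice for each window, then the whole region costs $\tilde O(m)$ for all values of $k$ together. This plan raises three questions:

1. Which small sets of points determine the clusters?
2. Can these points be found with few neighbor counts?
3. Can one search serve every radius in a window exactly?

Subsection A answers the first question, Subsections B–E the second, and Subsection F the third. Subsections G and H assemble the result.

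### A. Representing Clusters by Few Points

A set $Z$ of core points *represents* $G(k,\varepsilon)$ if every core point is within distance $\varepsilon$ of $Z$, and the points of $Z$ in each cluster induce a connected subgraph.

**Lemma 1.** *Let $Z$ be a set of core points. Suppose that for all core points $p,q$ with $|p-q|\le\varepsilon$, including $p=q$, there are $p',q'\in Z$ with $|p'-q'|\le\varepsilon$ and $|p-p'|,|q-q'|\le\varepsilon/2$. Then $Z$ represents $G(k,\varepsilon)$.*

*Proof.* The case $p=q$ gives the first requirement. For the second, take a path between two points of $Z$ and replace each edge $pq$ by $p'q'$. Two replacements of the same vertex are within $\varepsilon$ of each other and of that vertex. Together with the two ends of the path, the replacements therefore form a walk in $Z$. ∎

For a power of two $t$, a *$t$-cell* is a half-open dyadic cube of side $t$. Fix a power of two $\delta\le1/(1000\sqrt d)$.

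Let $R_{\min}$ be the least power of two with $nR_{\min}^d\ge\ell^4$. Let $R_{\max}$ be the greatest power of two not exceeding $\varepsilon_K$ in (S) and (U), or $\ell^{-4}$ in (M). The *scales* are the $O(\ell)$ powers of two $R\in[R_{\min},R_{\max}]$. Scale $R$ handles the radii in $[R,2R)$.

A *block* of scale $R$ is a $\rho$-cell $A$, where $\rho=\delta R$. We write $a$ for its center and $3A,5A$ for its concentric enlargements, so $5A$ has diameter at most $R/200$. Put
$$U=B(a,6R),\qquad \nu=|X\cap U|,\qquad m=nf(a)R^d.$$
At each scale the numbers $\nu$ sum to $O(n)$. A block $A'$ of the same scale, with center $a'$, is a *partner* of $A$ if $R/2\le|a-a'|\le2.1R$. Each block has $O(1)$ partners.

**Definition 1.** A *summary* of $A$ consists of:

- sets $Z_A(\varepsilon)\subseteq X\cap B(a,3R)$ of size $\tilde O(1)$ for $\varepsilon\in[R,2R)$, piecewise constant on $O(\nu)$ intervals that are closed on the left and open on the right;
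- the step functions $N(z,\cdot)$ on the intervals where $z\in Z_A(\cdot)$, with $\tilde O(\nu)$ steps in total;
- $\tilde O(\nu)$ pairs of sample points, called *links*.

It is *correct* if the following hold for all $k\le K$ and $\varepsilon\in[R,2R)$.

- **(P1)** Every core point of $A$ belongs to $Z_A(\varepsilon)$ or is linked to a core point of $Z_A(\varepsilon)\cap5A$.
- **(P2)** If $G(k,\varepsilon)$ has an edge between $A$ and a partner $A'$, then it has an edge between $Z_A(\varepsilon)\cap5A$ and $Z_A(\varepsilon)\cap5A'$.

Adding points or links preserves correctness.

### B. The Density Around a Block

**Definition 2.** A block is *tame* if $0<f(a)/2\le f\le2f(a)$ on $U$ and it is of at least one of the following types.

- *Flat:* $|f(y)/f(a)-1|\le\ell^{10}/\sqrt m$ on $U$.
- *Steep:* there is a vector $g$ with $|g|R\ge\ell^2/\sqrt m$ such that $|f(y)/f(a)-1-g\cdot(y-a)|\le|g|R/\ell$ on $U$.
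- *Saturated:* $m\ge K\ell^2$.

**Lemma 2.** *In each model, w.h.p., every block of scale $R$ that contains a core point for an in-range pair with $\varepsilon\in[R,2R)$ is tame.*

*Proof.* In (U) all blocks are flat.

In (S) we have $R\le\varepsilon_K\le\ell^{2/d}n^{-1/(2\alpha+d)}$, so $f$ varies by $n^{-\Omega(1)}$ on $U$. A core point as in the statement forces $\nu\ge k\ge nR^d/\ell^2\ge\ell^2$. Suppose that a given sample point lies in a block with $f(a)<c/\ell^2$, for a small enough $c$. Then the expected number of other points in $U$ is at most $nR^d/(12\ell^2)$. Chernoff's bound and a union bound over points and scales exclude these blocks.

So assume $f(a)\ge c/\ell^2$. Then $f/f(a)=1+o(1)$ on $U$. With $g=g_a/f(a)$, the error in the linear approximation of $f/f(a)$ is at most $\eta=C\ell^2R^\alpha$, and
$$\eta\sqrt m\le C\ell^2\sqrt n\,R^{\alpha+d/2}\le C\ell^7.\tag{3}$$
The block is steep if $|g|R\sqrt m\ge\ell^9$, and flat otherwise.

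In (M) we have $|a|\le\ell+1$ and $R\le\ell^{-4}$. By (1), $f/f(a)=1+o(1)$ on $U$, and the linear approximation with $g=\nabla f(a)/f(a)$ has error at most $C\ell^2R^2$. If $|a|$ exceeds a suitable constant, then $|g|\ge1$ by (2), and the error is at most $|g|R/\ell$. The block is then steep if $|g|R\sqrt m\ge\ell^2$, and flat otherwise. If $|a|$ is below that constant, then $f(a)\ge c$. Either the block is saturated, or $R\le C\varepsilon_K$ and (3) applies with $\alpha=2$. ∎

If $\nu\le\ell^4$, the constant set $Z_A(\varepsilon)=X\cap B(a,3R)$ gives a correct summary. By the same union bound over points, this covers w.h.p. all nonempty tame blocks with $m<\ell^3$. There are only $O(n)$ tame blocks per scale with $m\ge\ell^3$, and w.h.p. each has $\nu=\Theta(m)$.

If $\nu>\ell^4$, the algorithm takes the greatest power of two $h$ with $\nu(h/R)^d\le\ell^3$. Since $\nu=\Theta(m)$, only $O(1)$ values of $h$ are possible for a given tame block. We analyze each possible value as a deterministic quantity and take a union bound.

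**Through Subsection F, we fix such a tame block and rescale space so that $h=1$.** Then $R^d\ge\ell$, $m=\Theta(\ell^3R^d)$, and the expected number of points per unit volume is $\Theta(\ell^3)$ on $U$. A *site* is the center of a unit cell, and the site of a point is the center of its unit cell. Put
$$\mu(x,\varepsilon)=n\int_{B(x,\varepsilon)}f,\qquad W(x,\varepsilon)=N(x,\varepsilon)-nf(a)\operatorname{vol}B(x,\varepsilon),$$
$$\sigma(t)=\sqrt{tR^{d-1}},\qquad\tau(t)=\ell^{12}\sigma(t).$$
At a fixed radius, $W$ and $N$ differ by a constant.

**Lemma 3.** *W.h.p., every unit cell in $U$ contains $\Theta(\ell^3)$ sample points, and the following holds. Let $x,x'\in B(a,3R)$, $\varepsilon,\varepsilon'\in[R,2R]$ and $1\le t\le R$ satisfy $|x-x'|+|\varepsilon-\varepsilon'|\le30dt$. Then*
$$|(N-\mu)(x,\varepsilon)-(N-\mu)(x',\varepsilon')|\le\ell^3\sigma(t).\tag{4}$$
*If the block is flat, then also*
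$$|W(x,\varepsilon)-W(x',\varepsilon')|\le\tau(t).\tag{5}$$

*Proof.* The first claim is Chernoff's bound. The symmetric difference of the two balls has volume $O(\sigma(t)^2)$. The difference of their counts is thus a sum of independent terms in $\{-1,0,1\}$, with total variance $O(\ell^3\sigma(t)^2)$. Bernstein's inequality gives half the bound in (4), w.h.p., for all centers and radii on a grid of mesh $n^{-2}$. Any other ball lies between two grid balls whose difference has expected count at most 1, and actual count at most $\ell^2$ w.h.p. This proves (4).

In a flat block, the means of the two values of $W$ differ by at most $C\ell^{13}m^{-1/2}\sigma(t)^2$. Since $\sigma(t)\le R^{d/2}=O(\ell^{-3/2}\sqrt m)$, this is $O(\ell^{11.5}\sigma(t))$. Together with (4), this gives (5). ∎

### C. Isolation of the Densest Points

Fix a partner $A'$ and an integer radius $r\in[R,2R)$, and abbreviate $N(x)=N(x,r)$. Let $Q,Q'$ be the cubes $5A,5A'$, in either order. Cell sides $t,t'$ are powers of two in $[1,\rho]$.

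**Theorem 1.** *Let $Y$ be a set of sites of $Q$ that is either fixed or a function of the counts $N$ at the sites of $Q'$. Let $M\ge\ell^2$ be an integer. With probability at least $1-2^{-M/2}$, the sites $y\in Y$ with*
$$N(y)\ge\max_YN-4\tau(t)$$
*lie in at most $M^{24d}$ cells of side $t$.*

The idea is that, if many cells are nearly maximal, a small change of the sample can lift any $M$ of them above the others. Different choices lead to disjoint events, and there are too many choices for all these events to be likely.

*Proof.* Let $s$ be the power of two with $M^{20}t\le s<2M^{20}t$. If $s>\rho$, then $Q$ has fewer than $M^{24d}$ cells of side $t$. So assume $s\le\rho$, and put $s'=s\sqrt d\le R/1000$.

Color the $s$-cells of $Q$ by their coordinates modulo $M^2$. Fix a color, an integer $\lambda\in[0,n]$, and a set $J$ of $M$ cells of that color. There are at most $n^M$ such sets.

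*1) The perturbation.* Let $u_0$ be the direction from the center of $Q'$ to the center of $Q$. For a cell $P\in J$ with center $v$, define the half-shell
$$O_P=\{v+\xi u:\ |u|=1,\ u\cdot u_0\ge0,\ r+s'<\xi<r+2s'\}\subset U.$$
Its expected count is $\Theta(w)$, where $w=\ell^3\sigma(s)^2$. Put $\theta=M^{-4}w^{-1/2}$.

Independently give each sample point at most one label, choosing each $P\in J$ with probability $\theta$. If a point has label $P$ and lies in $O_P$, move it a distance $3s'$ toward the center of $P$. Call the resulting sample $X^J$.

A point moved with label $P$ enters $B(x,r)$ for every site $x\in P$. Both before and after the move, its distance from every site of $Q'$ is at least
$$\sqrt{R^2/4+r^2}-2s'-R/200>r.$$
Thus $Y$ is the same for $X$ and $X^J$.

*2) The effect on the counts.* The expected number of points moved with label $P$ lies in $[\gamma,C\gamma]$, where $\gamma=c\theta w$ does not depend on $P$ or $J$. We have $\gamma\ge cM^6\ell^{3/2}\sigma(t)$, and hence
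$$\gamma>16\tau(t),\qquad\gamma\ge M^6.$$

Let $x$ be a site in another cell of the same color, so that $M^2s/2\le|x-v|\le R/200$. Moving $y=v+\xi u$ can change its membership in $B(x,r)$ only if $\big||y-x|-\xi\big|\le5s'$. Expanding $|y-x|^2$ shows that this requires
$$\left|u\cdot\frac{x-v}{|x-v|}-\frac{|x-v|}{2\xi}\right|\le CM^{-2}.$$
The second term is at most $1/400$. For each $\xi$, the condition therefore holds for an $O(M^{-2})$ fraction of directions, and for none when $d=1$.

Consequently, for a site $x$ in a cell of the chosen color, the expected number of moves that affect $N(x)$ and have a label other than the cell of $x$ is $O(\gamma/M)$. By Chernoff's bound, except with probability $(M+n)2^{-\gamma/8}\le n^{-M}$:

- every count in a cell of $J$ rises by at least $\gamma/2-\gamma/8=3\gamma/8$;
- every count in any other cell of that color rises by at most $\gamma/8$.

*3) The effect on the law.* The points of $X^J$ are independent, with a density $f(1+\psi)$ such that $\int\psi f=0$. The radial shifts have Jacobians bounded above and below, and $f$ varies by a bounded factor on $U$. So $\psi$ is a sum of $M$ terms, each of size $O(\theta)$ and supported on a set of probability $O(w/n)$. It follows that
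$$M^2|\psi|\le1,\qquad n\int\psi^2f\le CM^2\theta^2w=CM^{-6}.$$

Let $\Lambda$ be the likelihood ratio of $X^J$ to $X$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E\,\Lambda^{M^2}\le\Big(1+M^4\int\psi^2f\Big)^n\le e.$$
By Hölder's inequality, every event $E$ satisfies
$$\Pr(X^J\in E)\le e\,\Pr(X\in E)^{1-1/M^2}.\tag{6}$$

*4) Counting.* Let $F_J$ be the event that $\max_YN=\lambda$ and every cell of $J$ contains a site of $Y$ with count at least $\lambda-4\tau(t)$. Let $E_J$ be the event that the cells of the chosen color containing a site of $Y$ with count above $\lambda+\gamma/8$ are exactly those of $J$.

If $X\in F_J$ and the conclusions of step 2 hold, then $X^J\in E_J$, because $\gamma/4>4\tau(t)$. The events $E_J$ are pairwise disjoint. By (6) and Hölder's inequality for sums,
$$\sum_J\Pr(F_J)\le1+e\sum_J\Pr(E_J)^{1-1/M^2}\le1+e\,(n^M)^{1/M^2}<9.$$

If the maximum is $\lambda$ and at least $2M$ cells of this color contain a site as in the theorem, then at least $\binom{2M}{M}\ge2^M$ of the events $F_J$ occur. This has probability at most $9\cdot2^{-M}$. A union bound over the $n+1$ values of $\lambda$ and the $M^{2d}$ colors gives failure probability at most $2^{-M/2}$. Outside this event, the number of $t$-cells needed is at most $2M\cdot M^{2d}(2M^{20})^d\le M^{24d}$. ∎

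### D. Isolation of the Best Edges

Clusters merge through edges, and an edge needs both endpoints to be core. Define the *value* of a pair of sites $(x,y)$ as $\min\{N(x),N(y)\}$. Many edges can have nearly maximal value, because the endpoint with the larger count may be free to vary. We therefore bound the size of a vertex cover.

**Theorem 2.** *Let $\Gamma$ be a fixed nonempty set of pairs $(x,y)$ of sites with $x\in3A$ and $y\in3A'$, and let $\lambda^*$ be its maximum value. W.h.p., for all $t,t'$, there are $\tilde O(1)$ $t$-cells of $3A$ and $\tilde O(1)$ $t'$-cells of $3A'$ that together contain an endpoint of every $(x,y)\in\Gamma$ with*
$$N(x)\ge\lambda^*-4\tau(t),\qquad N(y)\ge\lambda^*-4\tau(t').\tag{7}$$

*Proof.* Fix $t,t'$. For each integer $\lambda\in[0,n]$, let $Y_\lambda$ be the set of sites $y\in3A'$ that have a $\Gamma$-neighbor $x$ with $N(x)>\lambda$. This set depends only on counts in $3A$. Apply Theorem 1 to all these sets, with side $t'$ and $M=\ell^2$. The resulting bound is $M_1=\ell^{48d}$ cells.

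For each $\lambda$ and each union $V$ of at most $M_1$ $t'$-cells of $3A'$, let $Y_{\lambda,V}$ be the set of sites $x\in3A$ that have a $\Gamma$-neighbor $y\notin V$ with $N(y)\ge\lambda-4\tau(t')$. This set depends only on counts in $3A'$. There are at most $(n+1)^{M_1+1}$ choices of $(\lambda,V)$. Hence Theorem 1, with side $t$ and $M=\ell^2M_1$, holds for all of them w.h.p.

Now take $\lambda=\lambda^*$. All counts on $Y_{\lambda^*}$ are at most $\lambda^*$, since no edge has a larger value. The sites of $Y_{\lambda^*}$ with count at least $\lambda^*-4\tau(t')$ therefore lie in a union $V$ of at most $M_1$ cells.

All counts on $Y_{\lambda^*,V}$ are also at most $\lambda^*$. Otherwise, the neighbor $y$ in the definition of this set would belong to $Y_{\lambda^*}$, and hence to $V$. So the sites of $Y_{\lambda^*,V}$ with count at least $\lambda^*-4\tau(t)$ lie in $\tilde O(1)$ cells of side $t$. An edge satisfying (7) has $y\in V$, or has $x$ in one of these cells. ∎

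### E. Searching with Few Neighbor Counts

We store prefix sums of the unit-cell counts along one axis, which takes $\tilde O(\nu)$ time. The unit cells inside $B(x,r)$ form $O(R^{d-1})$ rows, and only $O(R^{d-1})$ further cells meet $B(x,r+1)$. By Lemma 3, the exact step function $N(x,\cdot)$ on $[r,r+1)$ can thus be computed in $\tilde O(R^{d-1})$ time for any $x\in B(a,3R)$.

Put $r^+=r+1+\sqrt d$. We search three kinds of graphs on sites:

- $\Gamma_A$ has a loop at every site of $A$.
- $\Gamma_{A,A'}$ has all pairs of sites in $3A\times3A'$ at distance at most $r^+$.
- For a site $x\in3A$, the graph $\Gamma_x$ has a loop at every site of $5A'$ within distance $r^+$ of $x$. For $x\in3A'$, we use $5A$ instead.

These graphs form a deterministic family of polynomial size. Algorithm 1 processes one of them with a threshold $\lambda$. Its budget $T$ is a sufficiently large power of $\ell$, with an exponent depending only on $d$.

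**Algorithm 1**

```
Input: graph Γ, integer radius r, cell side t, integer threshold λ
1: repeat at most T times
2:    if every edge of Γ has an endpoint in a marked cell then
3:        return the live cells
4:    choose an edge with no endpoint in a marked cell
5:    for each endpoint x of this edge do
6:        if N(x,r) + τ(t) ≥ λ then
7:            mark the t-cell of x and declare it live
8:        else
9:            mark the t'-cell of x, for the largest power of two
              t' in [t,ρ] with N(x,r) + τ(t') < λ
10: fail
```

The unmarked region is a union of $\tilde O(1)$ cells, and the closest sites of two cells can be found coordinate by coordinate. Lines 2 and 4 therefore take $\tilde O(1)$ time.

The procedure $\mathrm{Search}(\Gamma,r,t)$ uses binary search to find $\lambda\in\{0,\dots,n+1\}$ at which Algorithm 1 succeeds, such that either $\lambda=0$ or the algorithm fails at $\lambda-1$. It returns the live cells of the successful run. If the run at $n+1$ fails, it returns nothing. It takes $\tilde O(R^{d-1})$ time and returns $\tilde O(1)$ cells.

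**Lemma 4.** *In a flat block, w.h.p., for all these graphs $\Gamma$ and all $r,t$, every edge of value at least $\lambda^*-2\tau(t)$ has an endpoint in a cell returned by $\mathrm{Search}(\Gamma,r,t)$. Here $\lambda^*$ is the maximum value in $\Gamma$.*

*Proof.* We first show that Algorithm 1 succeeds whenever $\lambda\ge\lambda^*-2\tau(t)$. Only $O(1)$ rounds mark a $\rho$-cell. If an endpoint $x$ marks a cell of side $t'<\rho$, then
$$N(x)\ge\lambda-\tau(2t')\ge\lambda^*-4\tau(t').$$

Group the rounds that mark no $\rho$-cell by the sides of the cells they mark. There are $O(\ell^2)$ groups. Within a group, no cell is marked in two rounds, because the chosen endpoints are unmarked. Each cell of the cover from Theorem 2 therefore accounts for at most one round of the group. For loops, use Theorem 1 with $M=\ell^2$ instead. Hence there are $\tilde O(1)$ rounds, and we choose $T$ larger than this bound.

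The threshold found by Search thus satisfies $\lambda=0$ or $\lambda-1<\lambda^*-2\tau(t)$. Values are nonnegative integers, so every edge in the statement has value at least $\lambda$. By (5), all sites in a cell marked in line 9 have counts below $\lambda$. The marked endpoint of such an edge must therefore lie in a live cell. ∎

### F. Summary Computation

**Theorem 3.** *W.h.p., a correct summary of every nonempty tame block can be computed in $\tilde O(\nu)$ time, without knowing $f$ or the type of the block.*

*Proof.* The case $\nu\le\ell^4$ was handled in Subsection B. Otherwise we carry out all three constructions below and take their union.

*1) Steep and saturated blocks.* Form a net by choosing one sample point from each $\delta\rho$-cell of $3A$ and of $3A'$, for all partners $A'$. Put these $O(1)$ points in every $Z_A(\varepsilon)$, and link them to all sample points of $A$.

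Let $p\in A$ be core, and let $q$ be either $p$ or a core neighbor of $p$ in a partner. Let $u=g/|g|$ in a steep block, and let $u$ be any unit vector in a saturated block. Take the net points $p',q'$ in the cells of
$$p+\frac\rho2u+\frac\delta{16}(q-p)\qquad\text{and}\qquad q+\frac\rho2u+\frac\delta{16}(p-q).$$
These two locations are at distance at most $\varepsilon-\rho/8$, and passing to the net moves each by at most $\rho/1000$. So $|p'-q'|\le\varepsilon$. Both $p'-p$ and $q'-q$ have length below $\rho$ and component at least $\rho/4$ along $u$.

In a saturated block, Lemma 3 gives counts $\Omega(m)\ge K$ at $p'$ and $q'$. In a steep block, integrating the linear approximation of $f$ gives
$$\mu(p',\varepsilon)-\mu(p,\varepsilon)\ge cm|g|R\ge c\ell^2\sqrt m.$$
By (4), the sampling error in this difference is at most $\ell^3\sigma(R)=O(\ell^{3/2}\sqrt m)$. Hence $N(p',\varepsilon)>N(p,\varepsilon)$, and likewise for $q'$. In both cases $p'$ and $q'$ are core, which proves (P1) and (P2).

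*2) Property (P1) in flat blocks.* A *window* is a dyadic interval $I=[r,r+t)\subseteq[R,2R)$ with $1\le t\le\rho$. Put $\mathcal L(I)=\{A\}$ if $t=\rho$, and $\mathcal L(I)=\mathrm{Search}(\Gamma_A,r,t)$ otherwise. Choose one sample point in each cell of $\mathcal L(I)$, and call these points the *hubs* of $I$.

For $t>1$, link all sample points in the cells of $\mathcal L(I)$ to the hubs of both halves of $I$. Add to $Z_A(\varepsilon)$ the hubs of all windows containing $\varepsilon$. For the unit window $I$ containing $\varepsilon$, also add all sample points in the cells of $\mathcal L(I)$. The number of links is
$$\sum_t(R/t)\,\tilde O(t^d)=\tilde O(R^d).$$

Let $p\in A\setminus Z_A(\varepsilon)$ be core. Follow the windows containing $\varepsilon$ from the longest to the shortest. There is a first one, $I=[r,r+t)$, whose cells do not contain $p$, and $p$ is linked to its hubs.

Let $W^*$ be the maximum of $W(\cdot,r)$ over the sites of $A$. By Lemma 4, the site of $p$ has $W(\cdot,r)<W^*-2\tau(t)$, while some hub $z$ of $I$ shares a $t$-cell with a maximizing site. By (5),
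$$W(p,\varepsilon)<W^*-\tau(t)\le W(z,\varepsilon).$$
So $z$ is core, and (P1) holds.

*3) Property (P2) in flat blocks.* For each unit window $[r,r+1)$ and each partner $A'$, run $\mathrm{Search}(\Gamma_{A,A'},r,1)$. For the site $x$ of each returned cell, run $\mathrm{Search}(\Gamma_x,r,1)$. Add all sample points in all returned cells to $Z_A(\varepsilon)$ for $\varepsilon\in[r,r+1)$.

These graphs allow edges slightly longer than $\varepsilon$, so we need a way to shorten them. Let $P,P'\subset B(a,3R)$ be cubes made of unit cells, with sides at most $5\rho$. Suppose that they contain points $x_0,y_0$ with $|x_0-y_0|\le r^+-\rho$. Given $x\in P$ and $y\in P'$ with $|x-y|\le r^+$, move them toward $x_0$ and $y_0$ by the fraction $(1+3\sqrt d)/\rho$. By convexity, their distance becomes at most $r-2\sqrt d$. The unit cells of the new points show:

> $(\ast)$ There are unit cells in $P$ and $P'$, lying within distance $21d$ of $x$ and $y$ respectively, such that every point of one is within distance $r$ of every point of the other.

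Suppose that $G(k,\varepsilon)$ has an edge between $A$ and $A'$, with $\varepsilon\in[r,r+1)$. Among sample pairs in $3A\times3A'$ at distance at most $\varepsilon$, choose $(p,q)$ to maximize $\min\{N(p,\varepsilon),N(q,\varepsilon)\}$. Both points are core.

Let $W^*$ be the maximum of $\min\{W(x,r),W(y,r)\}$ over $\Gamma_{A,A'}$. Shortening the given edge by $\rho$ shows that $(\ast)$ applies to $3A$ and $3A'$. Apply it to an optimal pair of sites. Unit cells are nonempty, so by (5) there is a sample pair in $3A\times3A'$, at distance at most $r$, whose endpoints both have $W(\cdot,\varepsilon)\ge W^*-\tau(1)$. By optimality, the same inequality holds for $p$ and $q$.

The sites of $p$ and $q$ form an edge of $\Gamma_{A,A'}$, and by (5) both have $W(\cdot,r)\ge W^*-2\tau(1)$. By Lemma 4, one of them lies in a returned cell. The two cases are symmetric, so suppose it is the site $x$ of $p$. Then $p\in Z_A(\varepsilon)$.

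Let $q'$ maximize $N(\cdot,\varepsilon)$ over $X\cap5A'\cap B(p,\varepsilon)$. It is core, because $q$ is a candidate. Moving the site of $q$ a distance $\rho$ toward $x$ keeps it in $5A'$. So $(\ast)$ applies to the unit cell of $x$ and the cube $5A'$, with $x_0=x$.

Apply $(\ast)$ to $x$ and the best site $y$ of $\Gamma_x$. As before, this gives $W(q',\varepsilon)\ge W(y,r)-\tau(1)$. The site of $q'$ belongs to $\Gamma_x$, and by (5) its count is at least $N(y,r)-2\tau(1)$. By Lemma 4 its cell is returned, so $q'\in Z_A(\varepsilon)$. The edge $pq'$ proves (P2).

*4) Cost.* There are $O(R)$ windows, each with $\tilde O(1)$ searches. Each unit window has $\tilde O(1)$ selected points whose step functions are needed. The total time and output size are $\tilde O(R\cdot R^{d-1})=\tilde O(\nu)$. ∎

### G. Large Radii for Gaussian Mixtures

We return to the original units. In (M), it remains to handle $\varepsilon\ge\varepsilon_*$, where $\varepsilon_*=2R_{\max}\in(\ell^{-4},2\ell^{-4}]$.

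Divide space into cubic *tiles* of side $\ell^{-8}$, and put $b=9d+20$. Let $Z_*$ contain all sample points from tiles with at most $\ell^{b+3}$ points, and one point from each other tile. Since $X\subset B(0,\ell)$, we have $|Z_*|=\tilde O(1)$.

**Lemma 5.** *In (M), w.h.p., the core points of $Z_*$ represent $G(k,\varepsilon)$ for all $k\le K$ and $\varepsilon\ge\varepsilon_*$.*

*Proof.* The case $\varepsilon\ge2\ell$ is trivial, so let $\varepsilon<2\ell$. On $B(0,6\ell)$ we have $|\nabla\ln f|\le C\ell$. The argument of Lemma 3 shows that, w.h.p., every tile or ball in this region with expected count $\mu$ has actual count within $\ell^2(\sqrt\mu+1)$ of $\mu$.

*1) Case $k\le\ell^b$.* If a sample point is not in $Z_*$, then every tile within distance $\varepsilon_*$ of it has at least $\ell^b$ points, and all those points are core. Given core points $p,q$ with $|p-q|\le\varepsilon$, replace each one that is not in $Z_*$ as follows. If $|p-q|\le\varepsilon_*/2$, use a point of $Z_*$ in its own tile. Otherwise, move it a distance $\varepsilon_*/8$ toward the other point and use a point of $Z_*$ in the tile reached. Lemma 1 applies.

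*2) Case $k>\ell^b$.* Choose $c_0>0$ so that $f\ge n^{-1/10}$ on $B(0,c_0\sqrt\ell)$. Since $K\le n^{4/5}$, every tile meeting this ball has at least $K$ points. The points of $Z_*$ in these tiles are core and induce a connected graph. Call them *central*.

Let $p$ be core. If $B(p,\varepsilon)$ meets $B(0,c_0\sqrt\ell-1)$, it contains one of these tiles, and hence a central point. Otherwise we will find $z\in Z_*\cap B(p,\varepsilon)$ with $N(z,\varepsilon)>N(p,\varepsilon)$. Repeating this step connects every core point to a central point through core points of $Z_*$, which proves the lemma.

Let $y_0$ maximize $f$ on $B(p,\varepsilon)$. Since $\mu(p,\varepsilon)\ge\ell^b/2$, we have $nf(y_0)\ge c\ell^{b-d}$, and so $|y_0|\le C\sqrt\ell$. By (1) and (2), at any point $y$ with $|y|\ge c_0\sqrt\ell/2$, the function $\ln f$ grows at rate at least $c\sqrt\ell$ in all directions within a fixed angle of $-y$. We claim that some $y\in B(p,\varepsilon)$ satisfies
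$$f(y)\ge cf(y_0),\qquad\mu(y,\varepsilon)\ge(1+\ell^{-4})\mu(p,\varepsilon).\tag{8}$$
Let $C_1$ be a large constant.

- If $\varepsilon>C_1/\sqrt\ell$, take $y=y_0$ and put $\varepsilon'=\min\{\varepsilon,1\}$. The ball $B(y,\varepsilon)$ contains a set of volume $c\varepsilon'^d$ on which $f\ge e^{c\varepsilon'\sqrt\ell}f(y_0)$. Hence $\mu(y,\varepsilon)/\mu(p,\varepsilon)\ge c(\varepsilon'/\varepsilon)^de^{c\varepsilon'\sqrt\ell}\ge2$.
- Otherwise take $y=p-\varepsilon p/(2|p|)$. Translating any point of $B(p,\varepsilon)$ by $y-p$ multiplies $f$ by at least $e^{c\varepsilon\sqrt\ell}\ge1+\ell^{-4}$. By (1), $f$ varies by a bounded factor on this ball.

This proves (8). Some tile within distance $O(\ell^{-8})$ of $y$ lies inside $B(p,\varepsilon)$. Its expected count is at least $c\ell^{b-9d}$, so it contains a point $z\in Z_*$. We have $\mu(z,\varepsilon)\ge(1-C\ell^{-7})\mu(y,\varepsilon)$, and the relative sampling errors at $p$ and $z$ are $O(\ell^{2-b/2})=o(\ell^{-4})$. Thus $N(z,\varepsilon)>N(p,\varepsilon)$. ∎

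### H. All Values of *mpts* Together

**Theorem 4.** *Fix $d$ and a density $f$ as in (S), (U) or (M), and let $K$ satisfy the corresponding bound. There is a deterministic algorithm that receives $X$, $K$ and the name of the model, and w.h.p. computes the following in $\tilde O(n)$ time:*

1. *a graph $H$ on $X$ with $\tilde O(n)$ edges such that, for every in-range pair $(k,\varepsilon)$, the edges of $H$ in $G(k,\varepsilon)$ connect each cluster;*
2. *for every $k\le K$, the exact cluster tree over all in-range radii;*
3. *a structure that, given an in-range pair and a core point for it, finds the cluster of that point in $\tilde O(1)$ time.*

*Proof.* Compute a summary for every nonempty block, abandoning any block that exceeds the time or size bounds. This takes $\tilde O(n)$ time. By Lemma 2 and Theorem 3, every block containing a core point for an in-range pair at its scale has a correct summary. The counts stored in all other summaries are still exact.

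Divide the radii into *stages*: an initial stage $[0,R_{\min})$, one stage $[R,2R)$ for each scale, and, in (M), a final stage $[\varepsilon_*,\infty)$. Since $f$ is bounded, w.h.p. every sample point has $\tilde O(1)$ neighbors within distance $O(R_{\min})$. A grid lists them in $\tilde O(n)$ time.

We use the following observation for in-range pairs with $\varepsilon\in[R,2R)$. A set $Z$ of core points represents $G(k,\varepsilon)$ if:

- it contains a point of $5A$ whenever $A$ contains a core point; and
- it spans an edge between $5A$ and $5A'$ whenever partners $A,A'$ are joined by an edge.

Indeed, suppose that the blocks of two equal or adjacent core points are not partners. Then their centers are within $R/2$, so any two points of their enlargements are within $\varepsilon$. In either case the hypothesis of Lemma 1 holds.

*1) The graph.* Let $H$ contain all pairs at distance below $R_{\min}$ and all links. In (M), add all pairs with an endpoint in $Z_*$. Finally, for blocks $A,A'$ of the same scale with $|a-a'|\le8R$, including $A=A'$, add all pairs in $Z_A(\varepsilon)\times Z_{A'}(\varepsilon)$ for every $\varepsilon$. By Definition 1, the total number of edges is $\tilde O(n)$.

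At scale $R$, the observation shows that the core points of $\bigcup_AZ_A(\varepsilon)$ represent $G(k,\varepsilon)$. The graph $H$ contains all edges of $G(k,\varepsilon)$ between them. By (P1), it attaches every other core point to them by a link of length at most $\varepsilon$. The initial stage is immediate, and the final stage follows from Lemma 5.

*2) The trees.* For each $k$ we create *records* $(z,\beta)$, where $z$ is core for $(k,\beta)$. A record belongs to the stage containing $\beta$.

- In the initial stage, use all $(p,c_k(p))$ with $c_k(p)<R_{\min}$.
- For each block $A$, find the least $\beta$, if any, for which $Z_A(\beta)\cap5A$ contains a core point. Record one such point with $\beta$.
- For each block $A$ and partner $A'$, find the least $\beta$, if any, for which $G(k,\beta)$ has an edge between $Z_A(\beta)\cap5A$ and $Z_A(\beta)\cap5A'$. Record both endpoints of one such edge with $\beta$.
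- In the final stage, use $(z,\max\{\varepsilon_*,c_k(z)\})$ for all $z\in Z_*$.

A block creates $O(1)$ records for each $k\le\nu$, and none for larger $k$. One sweep finds them all, by visiting the $\tilde O(\nu)$ radii at which the set $Z_A$, a stored count, or an adjacency within $Z_A$ changes. The core distances of $Z_*$ are found by sorting. Thus the records for all $k$ take $\tilde O(n)$ time and space.

By the observation, (P1), (P2) and Lemma 5, for every in-range pair the records in the stage of $\varepsilon$ with $\beta\le\varepsilon$ represent $G(k,\varepsilon)$.

For each $k$, join two records from equal or consecutive stages if their points are closer than the right end of the later stage. Give the connection between $(z,\beta)$ and $(z',\beta')$ the weight $\max\{\beta,\beta',|z-z'|\}$. Each record is joined to $\tilde O(1)$ records in its own stage and the next one. Grids therefore find all connections, for all $k$, in $\tilde O(n)$ time.

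Let $F(k,\varepsilon)$ consist of the records with $\beta\le\varepsilon$ and the connections of weight at most $\varepsilon$. Sending each record to its point maps components of $F(k,\varepsilon)$ to clusters of $G(k,\varepsilon)$, compatibly with increasing $\varepsilon$.

This map is a bijection for in-range pairs. The point of a record from an earlier stage is core at the first radius of the following stage. By representation at that radius, the record is connected to a record of the following stage. Hence every component of $F(k,\varepsilon)$ contains a record of the current stage. These records represent $G(k,\varepsilon)$, and any two of them within distance $\varepsilon$ are joined. This gives both injectivity and surjectivity.

Kruskal's algorithm on the records, with branches of length zero suppressed, therefore produces the exact cluster tree.

*3) Queries.* Given a core point $p$, find a record of the current stage with $\beta\le\varepsilon$ within distance $\varepsilon$ of $p$. One exists by representation, and there are $\tilde O(1)$ candidates. Binary search among its ancestors in Kruskal's merge forest gives the cluster. ∎

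**Corollary 1.** *Fix $d$ and $f$, and suppose that one of the following holds:*

- *$f$ is a finite mixture of nonsingular Gaussians on $\mathbb R^d$, and $K\le n^{4/(d+4)}$;*
- *$f$ is positive and $\alpha$-Hölder on the torus, with $0<\alpha\le2$, and $K\le n^{2\alpha/(2\alpha+d)}$;*
- *$f$ is uniform on the torus, and $K\le n/\ell^3$.*

*Then, w.h.p., the complete cluster trees for all $k\le K$, and one graph with $\tilde O(n)$ edges containing an MST of each of $G_1,\dots,G_K$, can be computed in $\tilde O(n)$ total time.*

*Proof.* For mixtures, all radii are in range. On the torus, $f$ is bounded below. Take cells whose side is the greatest power of two not exceeding $\varepsilon_k/(2\sqrt d)$. Each has expected count $\Omega(k\ell^2)$, and so contains at least $k$ points w.h.p. Thus $G(k,\varepsilon_k)$ is connected and contains all of $X$, and the clusters do not change at larger radii.

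In all three cases, $H$ with mutual reachability weights has the same components as $G_k$ at every threshold. Kruskal's algorithm on $H$ therefore returns an MST of $G_k$. ∎

## V. Conclusion

For the random models considered here, exact HDBSCAN\* cluster trees for polynomially many values of *mpts* cost no more than reading the data, up to logarithmic factors. A graph of near-linear size preserves all the corresponding clusterings. Where the density is steep, a fixed net carries the connectivity. Where it is flat, sampling noise leaves few candidates for the densest point and the best edge, and each candidate serves a whole window of radii.

These results are asymptotic, and we have not implemented the algorithm. A practical version would need much smaller logarithmic factors. It also remains open whether near-linear time is possible for larger $K$ under nonuniform densities, and whether cluster sizes and stability scores can be obtained within the same bound.
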